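# Normal Approximation of Stabilizing Functionals with Optimal Dependence on the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Kolmogorov distance to the normal law for stabilizing functionals of Poisson and binomial point processes whose variance $\sigma^2$ may be much smaller than their effective volume $\Theta$. With $\Lambda=\Theta/\sigma^2$, Shi, Balasubramanian and Polonik obtained the order $\Lambda^{3/2}/\sigma$, and later second-order Poincaré inequalities give $\Lambda^{1/2}/\sigma$. We show that $p>4$ moments of the add-one cost give $\Lambda^{1/(p-2)}/\sigma$ times a power of $\log(e+\Lambda)$, and that the exponent $1/(p-2)$ is optimal. We determine the exact power of the logarithm under spatially averaged assumptions and, for Euclidean Poisson processes, under pointwise ones. Only first-order cost operators enter the assumptions.

## 1. Introduction

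Let $\eta$ be a Poisson or binomial point process on a metric space $\mathbb X$. Let $F=F(\eta)$ have variance $\sigma^2\in(0,\infty)$, and put $\widehat F=(F-\mathbb EF)/\sigma$. We study
$$d_K(\widehat F,N)=\sup_{t\in\mathbb R}|\mathbb P(\widehat F\le t)-\mathbb P(N\le t)|,$$
where $N$ is standard normal. The functional need not be a sum of scores.

A functional stabilizes when the effect of inserting a point is essentially determined by nearby points [PY]. Rates under stabilization were obtained in [LPS] for Poisson processes and, using [LP], in [LSY] for sums of scores of either process. Shi, Balasubramanian and Polonik [SBP] treated general functionals of both processes. They assume exponential stabilization and $p>4$ moments of the add-one cost. The leading term of their bound is
$$\frac{\Theta^{3/2}}{\sigma^4}=\frac{\Lambda^{3/2}}{\sigma},\qquad \Lambda:=\frac{\Theta}{\sigma^2},$$
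where $\Theta$ measures the number of points that can affect $F$. The Poisson inequalities of [Tr, TY] lead to the smaller order $\Lambda^{1/2}/\sigma$.

Both bounds have the optimal order $1/\sigma$ when $\sigma^2\asymp\Theta$. However, they tend to zero only if $\sigma^2\gg\Theta^{3/4}$ and $\sigma^2\gg\Theta^{1/2}$ respectively, no matter how many moments exist. This raises a question: *what is the optimal bound when nothing is assumed about the variance?* Our contributions are as follows.

- Theorem 3.1 is a general bound for both processes, in terms of first-order costs only.
- Corollaries 3.1 and 3.2 give the order $\Lambda^{1/(p-2)}/\sigma$, up to a power of $\log(e+\Lambda)$. The variance threshold for asymptotic normality drops to $\Theta^{2/p}$, up to logarithms, and to a power of $\log\Theta$ for light-tailed costs.
- Theorem 3.2 lowers the power of the logarithm for Euclidean Poisson processes, and removes it in the most common case.
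- Theorem 3.3 provides matching lower bounds.

**Organization.** Section 2 contains notation and assumptions, Section 3 the main results, and Section 4 two applications. Sections 5 and 6 contain the proofs.

## 2. Preliminaries

### 2.1. Point Process Basics

Let $\mathbb X$ be a separable metric space with closed balls $B_x(r)$. The process $\eta$ is either a Poisson process with $\sigma$-finite intensity $\lambda$, or the binomial process $\xi_n$ of $n\ge2$ independent points with law $\mathbb Q$. In the second case we put $\lambda=n\mathbb Q$. The intensity is absorbed into the metric, which therefore corresponds to the rescaled metric $d_s$ or $d_n$ of [SBP]. Write
$$D_xF=F(\eta+\delta_x)-F(\eta),\qquad M_p=\Big(\int\mathbb E|D_xF|^p\,\lambda(dx)\Big)^{1/p}.$$

For Poisson functionals $f$ we use the Poincaré inequality [LaP, Theorem 18.7] and Wu's modified logarithmic Sobolev inequality [Wu]:
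$$\operatorname{Var}f\le\int\mathbb E(D_xf)^2\,\lambda(dx)\qquad(f\in L^2),\tag{2.1}$$
$$\mathbb E\Big[f\log\frac f{\mathbb Ef}\Big]\le\int\mathbb E[D_xf\,D_x\log f]\,\lambda(dx)\qquad(f\ge1\text{ bounded}).\tag{2.2}$$
We write $\operatorname{sd}$ for the standard deviation.

### 2.2. Stabilization

**Definition 2.1 (Windows).** A *window system* is a family $A=(A_x)_{x\in\mathbb X}$ of sets with $x\in A_x$ such that $\{(x,y):y\in A_x\}$ is measurable. It has *size* $V\ge1$ if there is a measurable symmetric relation $\sim$ such that $A_x\cap A_y\ne\emptyset$ implies $x\sim y$, and $\lambda\{y:y\sim x\}\le V$ for all $x$.

**Definition 2.2 (Stabilization Error).** For a window system $A$, let
$$\varepsilon(A)^2=\inf_v\int\mathbb E\big(D_xF-v(x,\eta|_{A_x})\big)^2\,\lambda(dx),$$
where $v$ ranges over measurable functions. For $A_x=B_x(r)$ we write $\varepsilon(r)$.

One admissible $v$ is the flexible add-one cost $D_xF(A_x)$ of [SBP], that is, the add-one cost evaluated at $\eta|_{A_x}$. Balls of radius $r$ have size $1\vee\sup_x\lambda(B_x(2r))$.

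### 2.3. Assumptions

Below, $p>4$ and $\kappa,\omega,c_1,c_2,c_3>0$.

**Assumption 2.1 (Volume Growth).** $\lambda(B_x(r))\le\kappa r^\omega$ for all $x$ and all $r\ge1$.

**Assumption 2.2 (Averaged Conditions).** For some $\Theta\in(0,\infty)$ and all $r\ge1$,
$$M_p^p\le c_1\Theta,\qquad\varepsilon(r)^2\le c_1\Theta e^{-c_2r^{c_3}}.$$

**Assumption 2.3 (Pointwise Conditions).** There are a set $\mathbb K\subset\mathbb X$ and measurable functions $v_r$ such that, for all $x$ and all $r\ge1$,
$$\mathbb E|D_xF|^p\le c_1,\qquad\mathbb P\big(D_xF\ne v_r(x,\eta|_{B_x(r)})\big)\le c_1e^{-c_2r^{c_3}},$$
$$\mathbb P(D_xF\ne0)\le c_1e^{-c_2\operatorname{dist}(x,\mathbb K)^{c_3}}.$$
Moreover,
$$\Theta_{\mathbb K}:=\int\exp\Big(-c_2\tfrac{p-4}{4p}\big(\tfrac12\operatorname{dist}(x,\mathbb K)\big)^{c_3}\Big)\lambda(dx)<\infty.$$

The hypotheses of [SBP, Corollary 3.1 and Theorem 3.2] imply Assumptions 2.1 and 2.3 whenever the bounds there are finite. Indeed, $\Theta_{\mathbb K}$ is the quantity in those bounds, and $D_xF=D_xF(B_x(r))$ when the radius of strong stabilization is less than $r$.

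**Proposition 2.1.** *Assumption 2.3 implies Assumption 2.2 with $\Theta=\Theta_{\mathbb K}$, the same $c_3$, new constants $c_1,c_2$, and $p$ replaced by $p_*$. One may take:*

1. *$p_*=p$ if $\mathbb K=\mathbb X$;*
2. *any $p_*\in(4,p)$ if $\lambda\{x:\operatorname{dist}(x,\mathbb K)\le r\}\le c_1\Theta_{\mathbb K}(1+r)^\omega$ for all $r\ge0$;*
3. *$p_*=(3p+4)/4>4$ in general.*

*Proof.* Let $\pi(x)=\mathbb P(D_xF\ne0)$. Then $\int\pi^\delta d\lambda\le C\Theta_{\mathbb K}$ for $\delta\ge(p-4)/(4p)$, and for every $\delta>0$ in case 2. Hölder's inequality gives $\mathbb E|D_xF|^{p_*}\le C\pi(x)^{1-p_*/p}$. This proves the moment bound in cases 2 and 3. In case 1 it is immediate, since $\Theta_{\mathbb K}=\lambda(\mathbb X)$.

Let $u=D_xF$, and let $u'$ be a conditionally independent copy of $u$ given $\eta|_{B_x(r)}$. Then $\mathbb P(u\ne u')\le2\min\{\pi(x),c_1e^{-c_2r^{c_3}}\}$. By the Cauchy–Schwarz inequality,
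$$\mathbb E\big(u-\mathbb E[u\mid\eta|_{B_x(r)}]\big)^2=\tfrac12\mathbb E(u-u')^2\le C\,\mathbb P(u\ne u')^{1/2}\le C\pi(x)^{1/4}e^{-c_2r^{c_3}/4}.$$
Integrate over $x$. ∎

From now on,
$$\Lambda=\frac\Theta{\sigma^2},\qquad L=\log(e+\Lambda),\qquad\beta=\frac\omega{c_3},\qquad\theta=\frac{p-4}{p-2}.$$
Constants $c,C>0$ may depend on the constants in the assumptions and on the dimension. They never depend on $\Theta$, $\sigma$ or $n$.

## 3. Main Results

The first result needs none of the assumptions of Section 2.3.

**Theorem 3.1 (Poisson and Binomial Point Processes).** *Let $p>4$ and $M_p<\infty$. Let $A^0,A^1,\dots$ be window systems of sizes $V_0,V_1,\dots$ with $A_x^k\subset A_x^{k+1}$. Then, with an absolute constant $C$,*
$$d_K(\widehat F,N)\le Cp\Big(\frac{M_p}\sigma\Big)^{\frac p{p-2}}\bigg(\sqrt{V_0}+\sum_{k\ge0}\sqrt{V_{k+1}}\Big(\frac{\varepsilon(A^k)}\sigma\Big)^\theta\bigg).\tag{3.1}$$

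**Remark 3.1.** The general bound [SBP, Theorem 3.1] is restricted to Poisson processes and involves costs with a second inserted point. Theorem 3.1 has neither restriction. In the binomial case one may also evaluate $D_xF$ at $\xi_{n-1}$ instead of $\xi_n$; see (5.2).

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, for both processes,*
$$d_K(\widehat F,N)\le C\,\frac{\Lambda^{1/(p-2)}L^{\beta/2}}\sigma.\tag{3.2}$$
*If in addition $M_a\le c_1a^\rho\Theta^{1/a}$ for some $\rho\ge0$ and all $a>4$, then*
$$d_K(\widehat F,N)\le C\,\frac{L^{1+\rho+\beta/2}}\sigma.\tag{3.3}$$

**Corollary 3.2.** *Under Assumptions 2.1 and 2.3, and hence under the hypotheses of [SBP, Corollary 3.1 or Theorem 3.2], the bound (3.2) holds with $\Theta=\Theta_{\mathbb K}$ and with $p$ replaced by the exponent $p_*$ of Proposition 2.1. In particular, $\widehat F$ is asymptotically normal if $\Theta\to\infty$ and $\sigma^2\ge\Theta^{2/p_*}(\log\Theta)^\beta$.*

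A pointwise moment bound allows a smaller power of $L$.

**Theorem 3.2 (Euclidean Poisson Point Processes).** *Let $\eta$ be a Poisson process on a Borel set $\mathbb X\subset\mathbb R^d$ with the Euclidean metric. Suppose that Assumptions 2.1 and 2.2 hold and that $\sup_x\mathbb E|D_xF|^p\le c_1$. Then*
$$d_K(\widehat F,N)\le C\,\frac{\Lambda^{1/(p-2)}L^\gamma}\sigma,\qquad\gamma=\frac12\Big(\beta-\frac p{p-2}\Big)_+.\tag{3.4}$$

Stabilization tails that come from void probabilities have $c_3=\omega$. In that case $\gamma=0$, and (3.4) reads $d_K(\widehat F,N)\le C(\Theta/\sigma^p)^{1/(p-2)}$.

**Theorem 3.3 (Optimality).** *Fix $p>4$, $c_3>0$ and $\omega=d\ge2$. In the following examples $\lambda$ is Lebesgue measure on a subset of $\mathbb R^d$. All constants, including those in the assumptions, depend only on $p,c_3,d$.*

*(a) Let $n=l^d$ with $l\ge2$ an integer, and let $\delta\in(0,1/2]$. For either process there is a functional satisfying all the hypotheses of [SBP, Corollary 3.1 or Theorem 3.2], with $\mathbb K=\mathbb X$ and $\Theta=n$, such that*
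$$\sigma^2\asymp n\delta^{1-2/p},\qquad d_K(\widehat F,N)\ge c\min\{1,\Lambda^{1/(p-2)}/\sigma\}.$$

*(b) For either process there are functionals satisfying Assumptions 2.1 and 2.2, with $\Lambda$ arbitrarily large, such that $d_K(\widehat F,N)\ge c\Lambda^{1/(p-2)}L^{\beta/2}/\sigma$.*

*(c) If $\gamma>0$, there are Poisson functionals satisfying Assumptions 2.1 and 2.3, with $\mathbb K=\mathbb X$ and $\Lambda$ arbitrarily large, such that $d_K(\widehat F,N)\ge c\Lambda^{1/(p-2)}L^\gamma/\sigma$.*

**Remark 3.2.**

(i) Both (3.2) and (3.4) are therefore optimal, up to constants, under their own hypotheses. Part (a) with $\delta=1/n$ shows that asymptotic normality can fail when $\sigma^2\asymp\Theta^{2/p}$.

(ii) Under Assumption 2.3 we do not determine the exact power of $L$ for binomial or non-Euclidean input, nor the best $p_*$ for an irregular set $\mathbb K$. The examples in (b) and (c) are not claimed to satisfy the strong stabilization hypothesis of [SBP].

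**Comparison to related works.** Under Assumption 2.3, the Poincaré and Efron–Stein inequalities give $\Lambda\ge c$. Since $p_*>4$, Corollary 3.2 implies the bounds of [SBP, Corollary 3.1 and Theorem 3.2]. It has the same order when $\Lambda$ is bounded, and is smaller by a power of $\Lambda$ otherwise.

The same comparison holds with $\Lambda^{1/2}/\sigma$, the best earlier order known to us. That order appears in [TY, Theorem 2.7] for Poisson sums of scores, under a different localization condition. It rests on simplified Kolmogorov bounds developed in [SZ, LPY, Tr].

For sums of scores over dependent point processes, [CXY] gives Wasserstein rates when $\sigma^2\ge\Theta^\nu$ with $\nu>2/3$, while [BYY] gives qualitative limit theorems for $\nu>0$. Results without a variance growth condition are known for sequences: see [Ja] for a Lyapunov theorem under $m$-dependence, and [DH] for the rate $1/\sigma$ for bounded additive functionals of uniformly elliptic Markov chains.

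Comparing first-order costs at two scales goes back to [CS, LPY], and multiscale decompositions are used, for example, in [Fi]. Our gain comes from one factor in Stein's identity whose $L^2$ norm is controlled by $\sigma$ itself. We interpolate between this estimate and the $L^p$ estimate, instead of bounding that factor by moments of the cost alone.

**Applying the results.** It suffices to bound $M_p$ and $\varepsilon(r)$. Any available lower bound on $\sigma$ then gives a rate, even if it is far from volume order.

## 4. Applications

In both applications $\eta$ is Poisson or binomial with $\lambda(\mathbb X)=n$. The space is $\mathbb X=n^{1/d}\mathbb X_0$ for a fixed convex body $\mathbb X_0\subset\mathbb R^d$.

### 4.1. Weighted $k$-Nearest Neighbor Graphs

Let $\varphi_n:\mathbb X^2\to[-1,1]$ be symmetric and measurable. Let $F$ be the sum of $\varphi_n(x,y)$ over the edges of the undirected $k$-nearest neighbor graph of $\eta$. The weights may change sign and depend arbitrarily on $n$, so the variance need not have order $n$.

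**Theorem 4.1.** *Suppose the Lebesgue density of $\lambda$ lies between two positive constants. Then, with $C$ independent of $n$ and $\varphi_n$,*
$$d_K(\widehat F,N)\le C\sigma^{-1}\log^{3/2}(e+n/\sigma^2).$$
*In particular, $\widehat F$ is asymptotically normal whenever $\sigma^2/\log^3n\to\infty$.*

### 4.2. Euler Characteristic

Let $F$ be the Euler characteristic of the Čech or Vietoris–Rips complex of $\eta$ with parameter $r$, normalized so that edges have length at most $r$.

**Theorem 4.2.** *Suppose the density of $\lambda$ is bounded by a constant. For $T>0$ and $\delta\in(0,1/2)$,*
$$d_K(\widehat F,N)\le C_{\delta,T}\,\sigma^{-1}(n/\sigma^2)^\delta$$
*uniformly in $n$ and $r\in(0,T]$. This includes sparse regimes $r=r_n\to0$.*

## 5. Proofs for Section 3

### 5.1. Proof of Theorem 3.1

In this subsection all constants are absolute. Let $X_1,\dots,X_n$ be independent, with independent copies $X_i'$. Let $\mathbb E_i$ denote integration over $X_i$. Let $\Delta_iH$ be $H$ minus its value after $X_i$ is replaced by $X_i'$.

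The first lemma combines a covariance identity in the style of [Ch] with the monotonicity argument of [SZ].

**Lemma 5.1.** *Let $F,G_1,\dots,G_n$ be square-integrable functions of $X_1,\dots,X_n$ with $F-\mathbb EF=\sum_i(G_i-\mathbb E_iG_i)$. Put*
$$S=\sum_i\Delta_iF\,\Delta_iG_i,\qquad S^*=\sum_i\Delta_iF\,|\Delta_iG_i|.$$
*Then $\sigma^2d_K(\widehat F,N)\le\frac12\operatorname{sd}(S)+2\operatorname{sd}(S^*)$.*

*Proof.* Assume $\mathbb EF=0$ and $\sigma=1$. Interchanging $X_i$ and $X_i'$ shows that $\mathbb ES^*=0$ and that, for Lipschitz $f$,
$$\mathbb E[Ff(F)]=\tfrac12\sum_i\mathbb E[\Delta_iG_i\,\Delta_if(F)].$$
In particular, $\mathbb ES=2$.

Let $f$ be the bounded solution of $f'(y)-yf(y)=\mathbf 1_{y\le z}-\mathbb P(N\le z)$. By [CGS, Lemma 2.3], $|f'|\le1$, and $yf(y)$ is increasing and bounded by $1$ in absolute value. Thus $\phi(y)=yf(y)+\mathbf 1_{y>z}$ is increasing, $|\phi|\le2$, and $|f'(y)-f'(y')|\le|\phi(y)-\phi(y')|$. It follows that
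$$|\Delta_if(F)-f'(F)\Delta_iF|\le\Delta_iF\,\Delta_i\phi(F).$$
Therefore
$$|\mathbb E[f'(F)-Ff(F)]|\le\mathbb E|1-S/2|+\tfrac12\sum_i\mathbb E\big[|\Delta_iG_i|\,\Delta_iF\,\Delta_i\phi(F)\big].$$
By the same interchange, the last term equals $\mathbb E[S^*\phi(F)]\le2\operatorname{sd}(S^*)$. ∎

We treat a slightly more general binomial model, from which the Poisson case will follow. Adjoin a dummy point $\dagger$, related to no point, with $\delta_\dagger=0$ and $A_\dagger=\emptyset$. Let the $X_i$ have a common law $\mathbb Q$ on $\mathbb X\cup\{\dagger\}$. Put $\lambda=n\mathbb Q|_{\mathbb X}$ and $Z_i=(X_i,X_i')$.

For a function $H$ of $(Z_1,X_2,\dots,X_n)$, let $H_i$ be obtained by interchanging $Z_1$ and $Z_i$, and define
$$[H]_a=(n\mathbb E|H|^a)^{1/a},\qquad P_\tau=\prod_{j=2}^n\big(\tau I+(1-\tau)\mathbb E_j\big).$$
Each $P_\tau$ is a Markov operator that contracts $[\cdot]_a$, and $P_\tau P_{\tau'}=P_{\tau\tau'}$.

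For a window system $A$ of size $V$, set
$$A_{Z_i}=A_{X_i}\cup A_{X_i'},\qquad\Gamma=\{y:y\sim X_1\text{ or }y\sim X_1'\},$$
$$\nu=\#\{j\ge2:X_j\in\Gamma\},\qquad w=\sqrt{V+\nu}.$$
Then $A_{Z_1}\subset\Gamma$ and $\mathbb Q(\Gamma)\le b:=2V/n$. Call $H$ *local* if it is symmetric in $X_2,\dots,X_n$ and is unchanged when any of these points lying outside $A_{Z_1}$ is replaced by $\dagger$.

For a set $B\subset\mathbb X$, let $\Pi_B$ be the conditional expectation on $L^2(\mathbb Q)$ that leaves a function unchanged on $B$ and averages it over the complement.

**Lemma 5.2.** *If $H$ is local, then $\operatorname{sd}(\sum_iH_i)\le C[wH]_2$.*

*Proof.* If $b>1/2$, the variance is at most $n^2\mathbb EH^2\le4V[H]_2^2$. So let $b\le1/2$.

Let $O$ be the event that $X_2\in\Gamma$ or $X_2'\in\Gamma$. It is symmetric in $Z_1,Z_2$, and $\mathbb P(O\mid Z_1)\le2b$. By symmetry,
$$\mathbb E[|H_1H_2|;O]\le\mathbb E[H^2;O]\le\frac{\mathbb E[\nu H^2]}{n-1}+b\,\mathbb EH^2.\tag{5.1}$$

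Let $\tilde H_1$ be $H_1$ with $X_2$ replaced by $\dagger$, and let $\tilde H_2$ be $H_2$ with $X_1$ replaced by $\dagger$. We have $H_1=\tilde H_1$ on $\{X_2\notin\Gamma\}$. This event has conditional probability at least $1/2$ given $Z_1,X_3,\dots,X_n$. Hence $\mathbb E\tilde H_1^2\le2\mathbb EH^2$.

Fix $(Z_1,Z_2)$ outside $O$. Then $H_1H_2=\tilde H_1\tilde H_2$, and $B=A_{Z_1}$ and $B'=A_{Z_2}$ are disjoint. Suppose $f,g\in L^2(\mathbb Q)$ are centered, with $f=\alpha$ off $B$ and $g=\alpha'$ off $B'$ for constants $\alpha,\alpha'$. Centering gives $|\alpha|\le2\sqrt b\,\|f\|_2$ and $|\alpha'|\le2\sqrt b\,\|g\|_2$. Since $(f-\alpha)(g-\alpha')=0$,
$$|\langle f,g\rangle|=|\alpha\alpha'|\le4b\|f\|_2\|g\|_2.$$
Thus $\Pi_B\Pi_{B'}$ fixes constants, preserves centered functions, and has norm at most $1\wedge4b$ on them. Its tensor powers obey the same bound on centered functions; this is the tensorization of maximal correlation [Wi]. Given $Z_1,Z_2$, the correlation of $\tilde H_1$ and $\tilde H_2$ is therefore at most $4b$ in absolute value.

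With $m_i=\mathbb E[\tilde H_i\mid Z_i]$, we obtain
$$\mathbb E[H_1H_2;O^c]\le\mathbb E[m_1m_2;O^c]+4b\,\mathbb E\tilde H_1^2\le(\mathbb E\tilde H_1)^2+6b\,\mathbb E\tilde H_1^2.$$
The last step uses the independence of $m_1,m_2$ and $\mathbb E[|m_1m_2|;O]\le2b\,\mathbb Em_1^2$. Finally, $\mathbb E\nu^2\le6V^2$ gives
$$|\mathbb EH-\mathbb E\tilde H_1|\le\frac{\mathbb E[\nu|H|]}{n-1}+b\,\mathbb E|\tilde H_1|\le Cb\|H\|_2.$$
Together with (5.1), these estimates show that
$$\operatorname{Cov}(H_1,H_2)\le\frac{\mathbb E[\nu H^2]}{n-1}+Cb\,\mathbb EH^2.$$
Sum over pairs and add the diagonal terms. ∎

The next lemma shows that $P_\tau$ absorbs the weight $w$. This is why no assumption on a second inserted point is needed.

**Lemma 5.3.** *For $a\ge2$ and $0\le\tau<1$,*
$$[wP_\tau H]_a\le4\sqrt{aV/(1-\tau)}\;[H]_a.$$

*Proof.* Fix $Z_1$ and put $t=1-\tau$. For $f=m+f_0\in L^2(\mathbb Q)$, with $m$ constant and $f_0$ centered,
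$$\int\big(1+\tfrac t2\mathbf 1_\Gamma\big)(m+\tau f_0)^2\,d\mathbb Q\le(1+tb)m^2+(1+t)\tau^2\|f_0\|_2^2\le(1+tb)\|f\|_2^2.$$
Norms of Hilbert space operators multiply under tensor products. Hence
$$\mathbb E[(1+t/2)^\nu(P_\tau K)^2]\le e^{2tV}\,\mathbb EK^2.$$
Take $K=|H|^{a/2}$. Jensen's inequality and $1+t/2\ge e^{t/3}$ give
$$\mathbb E\big[e^{t(\nu-6V)/3}|P_\tau H|^a\big]\le\mathbb E|H|^a.$$
The claim follows because $w\le\sqrt{7V}+\sqrt{3a/(2t)}\;e^{t(\nu-6V)/(3a)}$. ∎

*Proof of Theorem 3.1.* Write $\varepsilon_k=\varepsilon(A^k)$. We may assume that the series in (3.1) converges, so that $\varepsilon_k\to0$. Put $q=2p/(p-2)\in(2,4)$. Hölder's inequality gives
$$[HK]_2\le[H]_p[K]_q,\qquad[H]_q\le[H]_2^\theta[H]_p^{1-\theta}.$$

*Step 1: a bound in terms of the variance.* Let $F=\sum_{I\subset\{1,\dots,n\}}F_I$ be the Hoeffding decomposition. Lemma 5.1 applies with every $G_i$ equal to $G=\sum_{I\ne\emptyset}F_I/|I|$. With $\zeta=\sum_{j\ge2}\delta_{X_j}$,
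$$U:=\Delta_1F=D_{X_1}F(\zeta+\delta_{X_1'})-D_{X_1'}F(\zeta+\delta_{X_1})=D_{X_1}F(\zeta)-D_{X_1'}F(\zeta).\tag{5.2}$$
Hence $[U]_p\le2M_p$. Since $P_\tau\Delta_1F_I=\tau^{|I|-1}\Delta_1F_I$ for $I\ni1$, we have
$$W:=\Delta_1G=\int_0^1P_\tau U\,d\tau.$$
Orthogonality, symmetry and the inequality $k\tau^{k-1}\le1/(1-\tau)$ give
$$[P_{\sqrt\tau}U]_2^2=2\sum_{I\ne\emptyset}|I|\tau^{|I|-1}\,\mathbb EF_I^2\le\frac{2\sigma^2}{1-\tau}.\tag{5.3}$$
Let $\chi(y)$ stand for either $y$ or $|y|$, and put $H=U\chi(W)$. By Lemma 5.1, it suffices to bound $\operatorname{sd}(\sum_iH_i)$.

*Step 2: localization.* Obtain $U^k$ from $U$ by applying $\Pi_{A^k_{Z_1}}$ in each of $X_2,\dots,X_n$. Put
$$W^k=\int_0^1P_\tau U^k\,d\tau,\qquad H^k=U^k\chi(W^k).$$
These projections commute with $P_\tau$. So $H^k$ is local for $A^k$, and $U^0$ satisfies the bound (5.3).

Replacing each cost in (5.2) by an approximant from Definition 2.2 produces a local function. Hence $[U-U^k]_2\le2\varepsilon_k$. As the windows are nested, also $[U^{k+1}-U^k]_2\le2\varepsilon_k$. Since $[U^k]_p\le2M_p$, interpolation gives
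$$[U-U^k]_q\vee[U^{k+1}-U^k]_q\le4\varepsilon_k^\theta M_p^{1-\theta}.$$
We also have
$$|H^{k+1}-H^k|\le|U^{k+1}-U^k|\,|W^{k+1}|+|U^k|\,|W^{k+1}-W^k|.\tag{5.4}$$
The analogous inequality for $H-H^k$ shows that $H^k\to H$ in $L^2$. Let $w_k$ be the weight associated with $A^k$. Lemma 5.2 yields
$$\operatorname{sd}\Big(\sum_iH_i\Big)\le C[w_0H^0]_2+C\sum_{k\ge0}[w_{k+1}(H^{k+1}-H^k)]_2.\tag{5.5}$$

*Step 3: the terms of (5.5).* Write $P_\tau=P_{\sqrt\tau}P_{\sqrt\tau}$, and note that $1-\sqrt\tau\ge(1-\tau)/2$. Lemma 5.3, interpolation and (5.3) give
$$[w_0W^0]_q\le C\sqrt{V_0}\int_0^1\frac{[P_{\sqrt\tau}U^0]_q}{\sqrt{1-\tau}}\,d\tau\le C\sqrt{V_0}\,\sigma^\theta M_p^{1-\theta}\int_0^1(1-\tau)^{-\frac{1+\theta}2}d\tau.$$
The last integral equals $p-2$. Thus
$$[w_0H^0]_2\le[U^0]_p[w_0W^0]_q\le Cp\sqrt{V_0}\,\sigma^\theta M_p^{2-\theta}.$$
By (5.4) and Lemma 5.3 with $a=p$ and $a=q$, the $k$th term of the series is at most
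$$[U^{k+1}-U^k]_q[w_{k+1}W^{k+1}]_p+[U^k]_p[w_{k+1}(W^{k+1}-W^k)]_q\le C\sqrt{pV_{k+1}}\;\varepsilon_k^\theta M_p^{2-\theta}.$$
Since $2-\theta=p/(p-2)$, division by $\sigma^2$ proves (3.1) in the binomial model.

*Step 4: Poisson processes.* First let $m=\lambda(\mathbb X)<\infty$. For $n>m$ take $\mathbb Q=\lambda/n$ on $\mathbb X$, with the remaining mass at $\dagger$. At configurations of $l$ points, the law of $\xi_n$ has density
$$e^m(1-m/n)^n\prod_{i=0}^{l-1}\frac{(n-i)_+}{n-m}\le(1-m/n)^{-m-1}$$
with respect to the Poisson law. This density tends to $1$, and is at most $2$ for large $n$. So $F(\xi_n)$ converges to $F(\eta)$ in total variation, together with its mean and variance. For large $n$, its values of $M_p$ and $\varepsilon_k$ are at most twice the Poisson ones. Hence (3.1) passes to the limit.

In general, take sets $\mathbb X_l\uparrow\mathbb X$ of finite measure, and let $F_l=\mathbb E[F\mid\eta|_{\mathbb X_l}]$. For almost every $x\in\mathbb X_l$ we have $D_xF_l=\mathbb E[D_xF\mid\eta|_{\mathbb X_l}]$. With the windows $A_x^k\cap\mathbb X_l$, Jensen's inequality shows that $M_p$ and $\varepsilon_k$ do not increase. Finally, $F_l\to F$ in $L^2$, and $d_K(\cdot,N)$ is lower semicontinuous under convergence in law. ∎

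### 5.2. Proofs of Corollaries 3.1 and 3.2

Use balls of radius $2^kr$ with $r=1\vee(2L/c_2)^{1/c_3}$. We may take $V_k=C2^{k\omega}L^\beta$. Also,
$$\varepsilon(2^kr)^2/\sigma^2\le c_1\Lambda\exp(-2L\,2^{kc_3})\le c_1\exp(-2^{kc_3}).$$
So the last factor in (3.1) is at most $CL^{\beta/2}$, with $C$ uniform for $\theta$ bounded away from zero. Since $(M_p/\sigma)^{p/(p-2)}\le C\Lambda^{1/(p-2)}/\sigma$, this proves (3.2).

For (3.3), apply Theorem 3.1 with $p=5+L$. Then $\theta\ge1/2$, $\Lambda^{1/(p-2)}\le e$, and $(c_1p^\rho)^{p/(p-2)}\le CL^\rho$.

Corollary 3.2 follows from (3.2) and Proposition 2.1. ∎

### 5.3. Proof of Theorem 3.2

We now resample whole cubes instead of single points. Part (a) of the next lemma is a standard consequence of (2.1). Part (b) improves it for large values.

**Lemma 5.4.** *Let $Y$ be a centered square-integrable functional of a Poisson process of total intensity at most $V$, where $V\ge1$. Put $m=\int\mathbb E|D_xY|^p\lambda(dx)$. The following hold with $C=C(p)$.*

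*(a) $\mathbb E|Y|^p\le CV^{p/2-1}m$.*

*(b) If $J\ge e^4$ and $\mathbb E|Y|^p\le J$, then*
$$\mathbb E(|Y|-2J)_+^4\le CJ^{4-p}Bm,\qquad B:=1+V^{p/2-1}(\log J)^{-p/2}.$$

*Proof.* Let $Z$ be a bounded, nonnegative, $1$-Lipschitz function of $Y$. For every $\ell>0$, the inequalities of Hölder and Young give
$$R:=\int\mathbb E[Z^{p-2}(D_xZ)^2]\,\lambda(dx)\le(V\mathbb EZ^p)^{1-2/p}m^{2/p}\le\ell\,\mathbb EZ^p+(V/\ell)^{p/2-1}m.\tag{5.6}$$

(a) Take $Z=|Y|\wedge T$. Applying (2.1) to $Z^{p/2}$ gives
$$\mathbb EZ^p\le\|Z\|_{p/2}^p+C(R+m).$$
By interpolation and Young's inequality, $\|Z\|_{p/2}^p\le\frac14\mathbb EZ^p+C\|Y\|_2^p$. By (2.1) and Hölder's inequality, $\|Y\|_2^p\le V^{p/2-1}m$. Use (5.6) with a small constant $\ell$, and let $T\to\infty$.

(b) Take $Z=(|Y|-J)_+\wedge J^2$ and $f=1+Z^p$. If $|D_xZ|\le Z/2$, the mean value theorem gives $D_xf\,D_x\log f\le CZ^{p-2}(D_xZ)^2$. Otherwise $|D_xf|\le C|D_xZ|^p$ and $|D_x\log f|\le C\log J$. Hence, by (2.2),
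$$\mathbb E\Big[f\log\frac f{\mathbb Ef}-f+\mathbb Ef\Big]\le C(R+m\log J).$$
The integrand is nonnegative. On $\{Z>\sqrt J\}$ we have $f/\mathbb Ef\ge J^{p/2}/(2J)\ge J/2$, so there the integrand is at least $\frac12Z^p\log J$. Moreover, by (a),
$$\mathbb E[Z^p;Z\le\sqrt J]\le J^{p/2}\,\mathbb P(|Y|>J)\le J^{-p/2}\,\mathbb E|Y|^p\le CBm.$$
Thus $\mathbb EZ^p\le CBm+C_0R/\log J$. Taking $\ell=(\log J)/(2C_0)$ in (5.6) gives $\mathbb EZ^p\le CBm$.

Distinguishing $|Y|\le J^2$ from $|Y|>J^2$ shows that
$$(|Y|-2J)_+^4\le J^{4-p}Z^p+J^{2(4-p)}|Y|^p.$$
Now use (a) and $J^{4-p}\le C(\log J)^{-p/2}$. ∎

*Proof of Theorem 3.2.* By the conditioning in Step 4 of Section 5.1, we may assume that $\mathbb X$ is bounded. By (3.2), we may assume that $\Lambda$ exceeds a large constant. Put
$$r=\big(2L/(\theta c_2)\big)^{1/c_3},\qquad J=\Lambda^{1/(p-2)}L^\gamma.$$

*Step 1: blocks.* Let $Q_1,\dots,Q_n$ be the half-open cubes of a grid of mesh $r$ that meet $\mathbb X$, and let $X_j=\eta|_{Q_j}$. Let $Q_j^k$ be the union of the grid cubes within $2^k$ steps of $Q_j$ in the maximum norm. Then $B_x(2^kr)\subset Q_j^k$ for $x\in Q_j\cap\mathbb X$, and $\lambda(Q_j^0)\le V:=CL^\beta$.

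Lemma 5.1 applies with $G_j=\mathbb E[F\mid X_1,\dots,X_j]$. Define
$$Y_j=F-\mathbb E_jF,\qquad U_j=\Delta_jY_j=\Delta_jF,\qquad W_j=\mathbb E_{j+1}\cdots\mathbb E_nU_j=\Delta_jG_j,$$
and let $H_j=U_j\chi(W_j)$. Define $U_j^k,W_j^k,H_j^k$ in the same way from $Y_j^k=\mathbb E[Y_j\mid\eta|_{Q_j^k}]$. For such families write $[U]_a=(\sum_j\mathbb E|U_j|^a)^{1/a}$.

Orthogonality of martingale differences and Jensen's inequality give $[W^0]_2^2\le[W]_2^2=2\sigma^2$. Apply Lemma 5.4(a) to $Y_j$, and (2.1) to $Y_j-Y_j^k$, in the cube $Q_j$ with the other cubes fixed. Summing over $j$ gives
$$[U]_p\le CV^{1/2}\Theta^{1/p},\qquad[U-U^k]_2^2\le2\varepsilon(2^kr)^2.$$

*Step 2: large scales.* Each $H_j^k$, and each $H_j^{k+1}-H_j^k$, is uncorrelated with all but $C2^{kd}$ members of its own family. The maps $U\mapsto U^k$ and $U\mapsto W$ contract every $[\cdot]_a$. Telescoping with (5.4) and interpolating as before gives
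$$\operatorname{sd}\Big(\sum_jH_j\Big)\le C[H^0]_2+C\big(V^{1/2}\Theta^{1/p}\big)^{2-\theta}\sum_{k\ge0}2^{kd/2}\varepsilon(2^kr)^\theta.$$
Here $\varepsilon(2^kr)^\theta\le C\Theta^{\theta/2}\exp(-L2^{kc_3})$ and $(2-\theta)/p+\theta/2=1/2$. The second term is therefore at most
$$CV\sqrt\Theta\,e^{-L}\le C\sigma V\Lambda^{-1/2}\le C\sigma.$$

*Step 3: the main term.* For real $u,y$,
$$u^2y^2\le64J^2y^2+16(|u|-4J)_+^4+16(|y|-4J)_+^4.$$
The function $(|y|-4J)_+^4$ is convex. Also, $W_j^0$ is a conditional expectation of $U_j^0$, which is a difference of two variables distributed as $Y_j^0$. Consequently,
$$[H^0]_2^2\le CJ^2\sigma^2+C\sum_j\mathbb E(|Y_j^0|-2J)_+^4.$$

The centered variable $Y_j^0$ is the difference of the conditional expectations of $F$ given $\eta|_{Q_j^0}$ and given $\eta|_{Q_j^0\setminus Q_j}$. Hence $\|D_xY_j^0\|_p\le2\|D_xF\|_p$ for almost every $x$. So the numbers $m_j=\int_{Q_j^0}\mathbb E|D_xY_j^0|^p\lambda(dx)$ satisfy $m_j\le CV$ and $\sum_jm_j\le C\Theta$.

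For large $\Lambda$, Lemma 5.4(a) gives $\mathbb E|Y_j^0|^p\le CV^{p/2}\le J$, so part (b) applies. Since $\log J\ge cL$, we have $B\le CL^{\gamma(p-2)}$. Therefore
$$\sum_j\mathbb E(|Y_j^0|-2J)_+^4\le CJ^{4-p}L^{\gamma(p-2)}\Theta=CJ^2\sigma^2.$$
Thus $\operatorname{sd}(\sum_jH_j)\le CJ\sigma$, and Lemma 5.1 gives (3.4). ∎

### 5.4. Proof of Theorem 3.3

**Part (a).** Divide $\mathbb X=[0,l)^d$ into $n$ unit cubes. Call a cube *marked* if it contains exactly three points and the sum of their first coordinates has fractional part less than $\delta$. Let $F$ be $\delta^{-1/p}$ times the number of marked cubes. It is strongly stabilizing with the deterministic radius $\sqrt d$.

After inserting at most two deterministic points, a cube with three points still contains a uniformly distributed one. It is therefore marked with probability at most $\delta$. Hence $\mathbb E|D_xF|^p\le2$, also when a further point is inserted first. This verifies the hypotheses of [SBP].

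Let $T$ be the number of cubes with exactly three points. Then $\mathbb ET\asymp n$. Also $\operatorname{Var}T\le2n$, by independence or by the Efron–Stein inequality. Given the cube counts, $\delta^{1/p}F$ is binomial with parameters $T$ and $\delta$. Thus
$$\sigma^2=\delta^{-2/p}\big(\delta(1-\delta)\mathbb ET+\delta^2\operatorname{Var}T\big)\asymp n\delta^{1-2/p}.$$
So $\widehat F$ takes values in a lattice of span $h=\delta^{-1/p}/\sigma\asymp\Lambda^{1/(p-2)}/\sigma$. Some open subinterval of $[-1,1]$ of length $h\wedge1$ contains no lattice point. Hence $d_K(\widehat F,N)\ge c(h\wedge1)$.

**Parts (b) and (c).** For positive integers $\ell,b$, let $V=\ell b^2$ and $t=V+\ell b$. Let $\nu$ be Poisson with mean $V$, and put $\pi=\mathbb P(\nu\ge t)$. The ratio
$$\frac{\mathbb P(\nu=t+j)}{\mathbb P(\nu=t)}=\prod_{i=1}^j\Big(1+\frac1b+\frac iV\Big)^{-1}$$
is at most $(1+1/b)^{-j}$, and is at least $e^{-2}$ for $j\le b$. Therefore $\pi\asymp b\,\mathbb P(\nu=t)$, and $\mathbb E(\nu-t)_+^k\asymp b^k\pi$ for $k=1,2,3$.

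Stirling's formula gives $\pi\asymp\ell^{-1/2}e^{-Vg(1/b)}$, where $g(y)=(1+y)\log(1+y)-y$. Here $Vg(1/b)\in[\ell/3,\ell/2]$. Hence there is an absolute integer $\ell_0$ such that, for $\ell\ge\ell_0$, we have $\log(1/\pi)\asymp\ell$, and the second and third central moments of $(\nu-t)_+$ have orders $b^2\pi$ and $b^3\pi$.

Let $\mathbb X$ consist of $M$ disjoint cubes of volume $V$, with Poisson counts $\nu_1,\dots,\nu_M$. For $a>1$ put
$$F=a\sum_{j=1}^M(\nu_j-t)_+.$$
For $x$ in the $j$th cube, $D_xF=a\mathbf 1_{\nu_j\ge t}$. Take $\Theta=M_p^p=MVa^p\pi$. Then $\Lambda\asymp\ell a^{p-2}$, and $\Lambda$ does not depend on $M$.

We have $\varepsilon(r)^2\le a^{2-p}\Theta$ for all $r$, and $\varepsilon(r)=0$ for $r\ge\sqrt d\,V^{1/d}$. So Assumption 2.2 holds with fixed constants provided that
$$V^{1/\beta}\le C\log a.\tag{5.7}$$

Esseen's theorem [Es] states that, for sums of $M$ i.i.d. lattice variables with maximal span $h$ and central moments $\mu_2,\mu_3$,
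$$\lim_{M\to\infty}\sqrt{M\mu_2}\;d_K=\frac{|\mu_3|/\mu_2+3h}{6\sqrt{2\pi}}.$$
For large $M$ we therefore have
$$\sigma\,d_K(\widehat F,N)\ge cab\asymp(\Lambda/\ell)^{1/(p-2)}\,b.\tag{5.8}$$

For (b), take $\ell=\ell_0$ and $a=\exp(V^{1/\beta})$, and let $b\to\infty$. Then (5.7) holds and $b\asymp L^{\beta/2}$, so (5.8) is the claim for Poisson input. For binomial input, enlarge $\mathbb X$ to volume $n$ by adding a region that $F$ ignores. Then let $n\to\infty$, as in Step 4 of Section 5.1.

For (c), note that $\beta>1$. Take $b=\lceil\ell^{(\beta-1)/2}\rceil$ and $a=\pi^{-1/p}$, and let $\ell\to\infty$. Then $\mathbb E|D_xF|^p=1$, $\Theta=\lambda(\mathbb X)$, and $V^{1/\beta}\asymp\ell\asymp L$. Since $\pi\le e^{-c\ell}$, Assumption 2.3 holds with $v_r=0$ for $r<\sqrt d\,V^{1/d}$ and $v_r=D_xF$ otherwise. The right side of (5.8) has order $\Lambda^{1/(p-2)}L^\gamma$. ∎

## 6. Proofs for Section 4

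### 6.1. Weighted $k$-Nearest Neighbor Graphs

*Proof of Theorem 4.1.* Almost surely there are no ties. Covering $\mathbb R^d$ by finitely many narrow cones shows that an inserted point $x$ enters the neighbor lists of at most $C(d)k$ points. Each of these drops at most one neighbor. Hence $|D_xF|\le C$, and $M_a\le Cn^{1/a}$ for all $a$.

Let $1\le r\le\operatorname{diam}\mathbb X$. Let $E$ be the event that every $y\in\eta\cup\{x\}$ has at least $k$ points of $\eta\setminus\{y\}$ at distance less than $\max\{r/4,|y-x|\}$. Convexity gives $\lambda(B_y(u))\ge cu^d$ for $u\le\operatorname{diam}\mathbb X$. A Chernoff bound and a union bound therefore yield, for either process,
$$\mathbb P(E^c)\le Ce^{-cr^d}+C\int e^{-c\max\{r,|y-x|\}^d}\lambda(dy)\le Ce^{-c'r^d}.$$

On $E$, inserting $x$ changes only the lists of points in $B_x(r/4)$. So it changes only edges inside $B_x(r/2)$. Moreover, all points of $B_x(r/2)$ have their neighbors in $B_x(r)$.

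Let $v_r$ be the change in the total weight of the edges inside $B_x(r/2)$, computed from $\eta|_{B_x(r)}$. It is bounded and equals $D_xF$ on $E$. Thus $\varepsilon(r)^2\le Cne^{-c'r^d}$, while $\varepsilon(r)=0$ for $r>\operatorname{diam}\mathbb X$. Apply (3.3) with $\Theta=n$, $\rho=0$ and $\beta=1$. ∎

### 6.2. Euler Characteristic

*Proof of Theorem 4.2.* The cost $D_xF$ is a signed count of the simplices containing $x$. It depends only on $\eta|_{B_x(T)}$, and $|D_xF|\le2^{\eta(B_x(T))}$. Hence $\varepsilon(T)=0$ and $M_p^p\le C_{p,T}\,n$. Apply Theorem 3.1 with $p=2+1/\delta$ and $A_x^k=B_x(T)$ for all $k$. ∎

## References

[BYY] B. Błaszczyszyn, D. Yogeshwaran and J. E. Yukich. Limit theory for Lipschitz-localized statistics in random geometric models. arXiv:2605.28430.

[Ch] S. Chatterjee. A new method of normal approximation. *Ann. Probab.* 36 (2008).

[CS] S. Chatterjee and S. Sen. Minimal spanning trees and Stein's method. *Ann. Appl. Probab.* 27 (2017).

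[CGS] L. H. Y. Chen, L. Goldstein and Q.-M. Shao. *Normal Approximation by Stein's Method.* Springer, 2011.

[CXY] T. Cong, A. Xia and J. E. Yukich. Quantitative CLTs for geometric statistics of dependent marked point processes. arXiv:2606.27898.

[DH] D. Dolgopyat and Y. Hafouta. A Berry–Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. *Probab. Theory Related Fields* 186 (2023).

[Es] C.-G. Esseen. A moment inequality with an application to the central limit theorem. *Skand. Aktuarietidskr.* 39 (1956).

[Fi] J. Fischer. Quantitative normal approximation for sums of random variables with multilevel local dependence structure. arXiv:1905.10273.

[Ja] S. Janson. A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

[LP] R. Lachièze-Rey and G. Peccati. New Berry–Esseen bounds for functionals of binomial point processes. *Ann. Appl. Probab.* 27 (2017).

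[LPY] R. Lachièze-Rey, G. Peccati and X. Yang. Quantitative two-scale stabilization on the Poisson space. *Ann. Appl. Probab.* 32 (2022).

[LSY] R. Lachièze-Rey, M. Schulte and J. E. Yukich. Normal approximation for stabilizing functionals. *Ann. Appl. Probab.* 29 (2019).

[LPS] G. Last, G. Peccati and M. Schulte. Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization. *Probab. Theory Related Fields* 165 (2016).

[LaP] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2018.

[PY] M. D. Penrose and J. E. Yukich. Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.* 11 (2001).

[SZ] Q.-M. Shao and Z.-S. Zhang. Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47 (2019).

[SBP] Z. Shi, K. Balasubramanian and W. Polonik. A flexible approach for normal approximation of geometric and topological statistics. arXiv preprint, October 2022.

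[Tr] T. Trauthwein. Quantitative CLTs on the Poisson space via Skorohod estimates and $p$-Poincaré inequalities. arXiv:2212.03782.

[TY] T. Trauthwein and J. E. Yukich. Second-order Poincaré inequalities and localization on the Poisson space. arXiv:2605.23292.

[Wi] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28 (1975).

[Wu] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118 (2000).
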